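\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PF}{\mathrm{PF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hp}{\hat{p}}
\DeclareMathOperator{\hgt}{ht}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Approximating the Shapley Value of Parking Games\\ in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parking game charges each coalition of cars the total displacement of its members.
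Elder, Harris, Kretschmann, and Mart\'inez Mori proved that its Shapley value can be computed in polynomial time.
We give a deterministic algorithm that, for any parking function of length $n$, computes the cost-shares of all cars to additive error $2^{-b}$ with $\Ot(nb^2)$ bit operations.
Thus any inverse-polynomial error, additive or relative, is attainable in near-linear time.
We also compute all cost-shares exactly with $\Ot(n^2)$ arithmetic operations and $\Ot(n^3)$ bit operations, and we show that the exact fractions can occupy $\Omega(n^2)$ bits.
The algorithms rest on a formula for the difference between consecutive cost-shares, fast convolution, and interpolation at many scales.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $n$ cars enter, one after another, a one-way street whose spots are numbered $1,\ldots,n$.
Car $i$ takes the first vacant spot at or beyond its preference $a_i$, and its \emph{displacement} is the distance from $a_i$ to that spot.
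The tuple $\alpha=(a_1,\ldots,a_n)$ is a \emph{parking function} if no car runs off the end of the street.
The model goes back to the analysis of hashing by \citet{KW}; see \citet{Yan} for a survey.

\citet{EHKM} asked how the cars should split their total displacement.
They defined a cooperative game, the \emph{parking game} of $\alpha$, whose Shapley value \citep{Shapley} bills each car for its average displacement over all $n!$ arrival orders.
Shapley values are \#P-hard to compute in general \citep{DP}, but the main theorem of \citet[Theorem~3.10]{EHKM} gives a polynomial-time algorithm for parking games.

This paper concerns how fast the computation can be.
As an illustration, take $\alpha=(1,1,2,3,\ldots,n-1)$.
Only two cars share a preference, yet their collision can travel the whole street, and car $j\ge2$ turns out to owe
\[
  \frac1j+\frac1{j+1}+\cdots+\frac1n .
\]
So a cost-share can depend on distant cars, and it can be a fraction with very many digits.
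Can one nevertheless find every cost-share, to high precision, in about the time it takes to read $\alpha$?

\subsection{Summary of Results}

We show that one can.
Throughout, $\Ot$ hides polylogarithmic factors.

We first express the difference between the cost-shares of two consecutive cars through two independent random walks (Lemma~\ref{lem:difference}).
This gives an exact algorithm for all $n$ cost-shares that uses $\Ot(n^2)$ arithmetic operations and $\Ot(n^3)$ bit operations (Theorem~\ref{thm:exact}).

Our main result is a deterministic algorithm that finds all $n$ cost-shares to additive error $2^{-b}$ with $\Ot(nb^2)$ bit operations, for every parking function and every $b\ge1$ (Theorem~\ref{thm:main}).
When $b$ is polylogarithmic in $n$, this is optimal up to polylogarithmic factors, since there are $n$ numbers to output.
Relative error $\varepsilon$ costs $\Ot(n\log^2(n/\varepsilon))$ bit operations (Corollary~\ref{cor:relative}).
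Rounding is necessary for near-linear time, because the exact fractions can have total length $\Omega(n^2)$ (Lemma~\ref{lem:size}).

For comparison, \citet{EHKM} do not state an exponent.
Their formula (their Lemma~3.7) is a fourfold sum that, evaluated as written, has $\Theta(n^4)$ terms for a single car in the worst case.
We know of no later improvement.
The approximation scheme of \citet{LSWW} for monotone supermodular games also applies, but it is randomized and its running time is polynomial in $1/\varepsilon$.

Several of our tools are borrowed.
We start from the integral formula of \citet{Owen}, to which \citet{Moh} and \citet{WMY} apply quadrature for other games.
Differences between consecutive players are familiar from airport games \citep{LO}, and \citet{CC} use fast convolution for Shapley values of geometric games.
The recursion in Lemma~\ref{lem:sweep} is a known way to run a linear recurrence next to a boundary \citep{Ahmad,Gregory}; it is also folklore for counting lattice paths under a staircase.
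Moving between grids by interpolation and its transpose comes from multilevel and butterfly methods \citep{Brandt,MB}.
Quadrature and fast convolution alone lead to about $n^{3/2}$ operations.
The step to near-linear time comes from two facts about parking, a coupling (Lemma~\ref{lem:coupling}) and a count of the places where the two halves of a street interact (Lemma~\ref{lem:count}).

\subsection{Organization}

Section~\ref{sec:background} fixes notation and recalls the facts we need.
Section~\ref{sec:exact} proves the difference formula and gives the exact algorithm.
Section~\ref{sec:fast} gives the near-linear algorithm.
Section~\ref{sec:conclusion} contains the bound on the output length and some open questions.

\section{Background}
\label{sec:background}

\subsection*{Notation}

Intervals of cars or spots, such as $[s,t)$ and $(s,t]$, consist of integers, and $[n]=[1,n]$.
We write $x^+=\max\{x,0\}$, $\one[\cdot]$ for an indicator, and $\be_j$ for the $j$th unit vector.
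The norm $\|\cdot\|$ of a vector or signed measure is the $\ell_1$ norm.

\subsection{Parking Games and the Shapley Value}

Let $\PF_n$ be the set of parking functions of length $n$, and fix $\alpha\in\PF_n$.
After sorting, we assume that $a_1\le\cdots\le a_n$.
If only the cars in $S\subseteq[n]$ arrive, then they all park, and the set of spots they fill does not depend on their order \citep[Theorem~3.2 and its proof]{EHKM}.
Hence neither does their total displacement $c(S)$.
The set function $c$ is the parking game of $\alpha$.
It is supermodular: the marginal cost $c(S\cup\{i\})-c(S)$ is nondecreasing in $S\subseteq[n]\setminus\{i\}$ \citep[Lemma~3.5]{EHKM}.

The Shapley value $\phi_i$ is the expected marginal cost of car $i$ in a uniformly random arrival order.
Under $\Pr_p$ and $\E_p$, let $\xi_1,\ldots,\xi_n$ be independent Bernoulli variables of mean $p$, and call car $j$ \emph{present} if $\xi_j=1$.
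Generate the arrival order from independent uniform times between $0$ and $1$, and condition on the time $p$ of car $i$.
This gives the formula of \citet{Owen}:
\begin{equation}
\label{eq:owen}
  \phi_i=\int_0^1\E_p\bigl[c(S\cup\{i\})-c(S)\bigr]\,dp,
  \qquad S=\{j\ne i:\xi_j=1\}.
\end{equation}
We write $\xi(J)=\sum_{j\in J}\xi_j$, and shorten this to $\xi[s,t)$, $\xi(s,t]$, and so on for intervals.

The number $\psi_i=\phi_i+a_i$ is the expected spot of car $i$, so $\sum_i\psi_i=n(n+1)/2$.
It therefore suffices to compute
\[
  \bd=\sum_{j=2}^n(\psi_j-\psi_{j-1})\,\be_j .
\]
Indeed, $O(n)$ operations recover $\phi$ from $\bd$, and an error of norm $\varepsilon$ in $\bd$ changes each $\phi_i$ by at most $2\varepsilon$.

\subsection{Convolution and Concentration}

We work on a random-access machine.
Two sequences of length $M$ can be convolved with $\Ot(M)$ arithmetic operations.
If their entries are $B$-bit integers, this can be done exactly with $\Ot(MB)$ bit operations \citep[Chapter~8]{GG}.

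We use Bernstein's inequality \citep[Chapter~2]{BLM} in the following form.
If $X$ is a sum of independent Bernoulli variables and has variance at most $v$, then for every $B>0$,
\begin{equation}
\label{eq:bernstein}
  \Pr\bigl(|X-\E X|>\sqrt{2vB}+2B/3\bigr)\le2e^{-B}.
\end{equation}

\section{Exact Cost-shares}
\label{sec:exact}

\subsection{Consecutive Cars}

We need two walks.
The first is the queueing recursion of \citet{Lindley}.
For $l\le j$, let
\[
  T^l_j=\max_{l\le s\le j}\bigl(a_s+\xi[s,j)\bigr),
  \qquad\text{so that}\qquad
  T^l_l=a_l,\quad T^l_j=\max\{T^l_{j-1}+\xi_{j-1},\,a_j\}.
\]
By induction on $j$, once the present cars of $[l,j)$ have parked, the occupied spots at or beyond $a_j$ form the interval $[a_j,T^l_j)$.
For $j>l$, let $V^l_j=(a_j-T^l_{j-1})^+$.
The second walk is the following.

\begin{definition}[Probe]
A \emph{probe released at $(j,y)$} has position $y+\xi(j,s]$ after step $s\ge j$.
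It \emph{passes} step $s>j$ if its position after step $s-1$ is at least $a_s$.
It \emph{survives to} $u\ge j$ if it passes every step in $(j,u]$.
\emph{Probe $j$} is the probe released at $(j,a_j)$, and $A_{j,u}$ is the indicator that it survives to $u$.
\end{definition}

For $l<u$ and $l\le r$, define the random vectors
\begin{align*}
  \bZ^l_u&=V^l_u\,\be_u+\xi_u\sum_{l<j<u}\one[V^l_j>0]\,A_{j,u}\,\be_j,\\
  \bK^l_r(y)&=\sum_{l<j\le r}\one[V^l_j>0]\,A_{j,r}\,\one\bigl[a_j+\xi(j,r]=y\bigr]\,\be_j
  \qquad(y\in\mathbb Z).
\end{align*}
They depend only on $\xi_l,\ldots,\xi_u$ and on $\xi_l,\ldots,\xi_r$, respectively.
Moreover, $\|\bZ^l_u\|\le2n$ and $\sum_y\|\bK^l_r(y)\|\le n$.

\begin{lemma}
\label{lem:difference}
We have $\displaystyle\bd=\int_0^1\sum_{u=2}^n\E_p\bZ^1_u\,dp$.
\end{lemma}

\begin{proof}
Fix $j\ge2$, and let $S$ be the set of present cars other than $j-1$ and $j$.
In \eqref{eq:owen} for either of these two cars, condition on whether the other is present.
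Subtracting the results gives
\[
  \phi_j-\phi_{j-1}=\int_0^1\E_p\bigl[c(S\cup\{j\})-c(S\cup\{j-1\})\bigr]\,dp .
\]
Let $v(y)$ be the first spot at or beyond $y$ that $S$ leaves vacant.
For $i\notin S$ we have $c(S\cup\{i\})=c(S)+v(a_i)-a_i$.
Hence $\psi_j-\psi_{j-1}=\int_0^1\E_p[v(a_j)-v(a_{j-1})]\,dp$.

Park the cars of $S$ in increasing order.
If $T^1_{j-1}\ge a_j$, then $[a_{j-1},a_j)$ is full and $v(a_{j-1})=v(a_j)$.
Otherwise $v(a_{j-1})=T^1_{j-1}=a_j-V^1_j$, and the cars before $j-1$ use no spot at or beyond $a_j$.
In this case, as long as probe $j$ survives to $u$, the present cars of $(j,u]$ fill $[a_j,a_j+\xi(j,u])$.
When the probe first fails a step, all remaining cars prefer spots beyond its position, so that position stays vacant.
Thus $v(a_j)=a_j+\sum_{u>j}\xi_uA_{j,u}$.
In both cases,
\[
  v(a_j)-v(a_{j-1})=V^1_j+\one[V^1_j>0]\sum_{u>j}\xi_uA_{j,u},
\]
which is coordinate $j$ of $\sum_u\bZ^1_u$.
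\end{proof}

\begin{example}
Let $\alpha=(1,1,2,3,3,4,7)$ and $j=4$.
Then $V^1_4=1-\xi_1\xi_2$.
Probe $4$ passes step $5$, passes step $6$ exactly when $\xi_5=1$, and fails step $7$.
Therefore
\[
  \psi_4-\psi_3=\int_0^1(1-p^2)(1+p+p^2)\,dp=\frac{21}{20},
\]
so $\phi_4-\phi_3=1/20$.
This agrees with the cost-shares $67/60$ and $16/15$ in \citet[Example~3.6]{EHKM}.
\end{example}

\subsection{Sweeping an Interval of Cars}

Fix $p$, indices $m\le f$, real weights $\omega(u)$ for $u\in(m,f]$, and a function $H_f\colon\mathbb Z\to\mathbb R$.
Let a probe \emph{earn} $p\,\omega(u)$ for each step $u\in(m,f]$ after its release to which it survives.
If it survives to $f$ and ends at position $y$, it also earns $H_f(y)$.
For $m\le s\le f$, let $H_s(y)$ be the expected earnings of a probe released at $(s,y)$.
Then
\begin{equation}
\label{eq:H}
  H_{s-1}(y)=\one[y\ge a_s]\bigl(p\,\omega(s)+(1-p)H_s(y)+pH_s(y+1)\bigr).
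\end{equation}

\begin{lemma}
\label{lem:identity}
For $l\le m\le f$,
\begin{align*}
  &\sum_{m<u\le f}\omega(u)\,\E_p\bZ^l_u+\sum_yH_f(y)\,\E_p\bK^l_f(y)\\
  &\qquad=\sum_yH_m(y)\,\E_p\bK^l_m(y)
  +\sum_{m<j\le f}\Bigl(\omega(j)\,\E_pV^l_j+{\Pr}_p(V^l_j>0)\,H_j(a_j)\Bigr)\be_j .
\end{align*}
\end{lemma}

\begin{proof}
For $j<u$, the variable $\xi_u$ is independent of $(V^l_j,A_{j,u})$, so we may replace it by $p$ in $\bZ^l_u$.
Coordinate $j\in(l,f]$ of the left side is then the expectation of $\one[V^l_j>0]$ times the earnings of probe $j$, plus $\omega(j)\E_pV^l_j$ if $j>m$.
If $j>m$, the two factors depend on disjoint sets of variables, and the second has mean $H_j(a_j)$.
If $j\le m$, condition on $\xi_l,\ldots,\xi_m$.
The expected earnings are then $H_m(y)$ if the probe survives to $m$ with position $y$, and zero if it does not survive to $m$.
\end{proof}

The next lemma computes the quantities on the right side.
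In part (a), the outputs are linear in the initial law, so they also make sense for a signed measure.

\begin{lemma}
\label{lem:sweep}
Let $s<t$ be indices, let $y_0\in\mathbb Z$, and let $M\ge\max\{2,\,t-s,\,a_t-y_0\}$.
Each of the following tasks takes $\Ot(M)$ arithmetic operations.
\begin{enumerate}
\item[(a)] Given a law for $T_s$ on $[y_0,y_0+M]$, run the chain $T_j=\max\{T_{j-1}+\xi_{j-1},a_j\}$. Output the law of $T_t$, and output $\E_pV_j$ and $\Pr_p(V_j>0)$ for all $j\in(s,t]$, where $V_j=(a_j-T_{j-1})^+$.
\item[(b)] Given $\omega$ on $(s,t]$ and $H_t$ on $[y_0,y_0+2M]$, output $H_s$ on $[y_0,y_0+M]$, and output $H_j(a_j)$ for all $j\in(s,t]$ with $a_j\ge y_0$.
\end{enumerate}
Suppose that the inputs are at most $X\ge1$ in absolute value, and that $B$ exceeds a large constant multiple of $\log M$.
Then rounding $p$ and all intermediate results to multiples of $2^{-B}$ causes errors of at most $M^{O(1)}X2^{-B}$.
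\end{lemma}

\begin{proof}
A \emph{move} acts on a signed measure $\nu$ on $\{0,1,\ldots\}$.
It transports $\nu$ by $x\mapsto(x+\zeta)^+$, where $\zeta$ has a given law on $\{-1,0,1\}$, and then adds a given mass at $0$.
We first show how to perform $g$ moves and report $\nu(\{0\})$ after each one.

A single move is done directly.
For $g>1$, the part of $\nu$ on $x>g$ never reaches $0$, so we convolve it with the law of the sum of the $g$ increments.
We pass the part on $[0,g]$ recursively through the first $\lfloor g/2\rfloor$ moves and then through the others, and we add the two parts.
Both recursive inputs are supported on $[0,2g]$.
The laws of the sums are precomputed by convolution along the same recursion.
If $g$ and the initial support are $O(M)$, the convolutions have total length $O(M\log M)$.
With rounding, each precomputed law has error $M^{O(1)}2^{-B}$.
A move never increases the norm of the difference of two measures, so the errors introduced by the individual convolutions add up.
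This gives the error bound.

It remains to write each task as $O(M)$ moves.
Put $a'_s=y_0$ and $a'_j=\max\{a_j,y_0\}$ for $j\in(s,t]$.
Using $a'$ in place of $a$ has no effect on a chain or probe that starts at or above $y_0$.

For (a), record positions relative to a floor, which equals $a'_{j-1}$ before step $j$.
Raising the floor by one is a move with $\zeta=-1$.
If $a'_j=a'_{j-1}$, then $V_j=0$ and step $j$ is a move with $\zeta=\xi_{j-1}$.
Otherwise, raise the floor to $a'_j-1$, make the move with $\zeta=\xi_{j-1}$, and raise the floor once more.
The masses seen at $0$ before adding $\xi_{j-1}$ are $\Pr_p(T_{j-1}\le y)$ for $y\in[a'_{j-1},a'_j)$.
Their sum is $\E_pV_j$, and the last of them is $\Pr_p(V_j>0)$.

For (b), extend $H_t$ to be constant from $y_0+2M$ on; no relevant probe goes higher.
Represent $H_j$ by the measure with $\nu([0,x])=H_j(a'_j+x)$, so that $H_j(a'_j)=\nu(\{0\})$.
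By \eqref{eq:H}, we reach $H_{j-1}$ by one move with $\zeta=-\xi_j$ and added mass $p\,\omega(j)$, followed by $a'_j-a'_{j-1}$ moves with $\zeta=1$.
\end{proof}

\begin{theorem}
\label{thm:exact}
For every $\alpha\in\PF_n$, the cost-shares $\phi_1,\ldots,\phi_n$ can be computed exactly and deterministically with $\Ot(n^2)$ arithmetic operations, and with $\Ot(n^3)$ bit operations.
\end{theorem}

\begin{proof}
The integrand of Lemma~\ref{lem:difference} is a vector of polynomials in $p$ of degree at most $n$.
Apply Lemma~\ref{lem:identity} with $l=m=1$, $f=n$, $\omega\equiv1$, and $H_n\equiv0$.
Then Lemma~\ref{lem:sweep}, with $y_0=1$ and $M=n$, evaluates the integrand at one point with $\Ot(n)$ operations.
This procedure is a fixed sequence of ring operations and convolutions, so it is correct for every real $p$.
Run it for $p=0,1,\ldots,n$.
Each of the $O(n)$ moves multiplies norms by at most $2n$ and adds mass at most $n$.
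Hence all numbers are integers of $O(n\log n)$ bits.

Now integrate the interpolating polynomials.
The weight of the point $k$ is $\int_0^1\prod_{i\ne k}\frac{p-i}{k-i}\,dp$.
We find it with $O(n)$ operations, by dividing $\prod_{i=0}^n(p-i)$ by $p-k$ and integrating term by term.
The weights have the common denominator $n!\,(n+1)!$, so these $O(n^2)$ further operations also involve integers of $O(n\log n)$ bits.
\end{proof}

\section{Cost-shares in Near-Linear Time}
\label{sec:fast}

The plan is as follows, ignoring logarithms.
An expectation involving $L$ cars can be recovered from its values at about $\sqrt L$ points $p$.
At each point, the walks are concentrated on about $\sqrt L$ positions.
So an interval of $L$ cars is described by a table of about $L$ numbers.
We show how to pass between an interval and its two halves in time nearly linear in the size of this table.

\subsection{Grids and Windows}

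Fix an integer $B$ with $C_0\log^2n\le B<n$, where $C_0$ is a large absolute constant.
We assume that $n-1=2^DB$ for an integer $D\ge0$; the proof of Theorem~\ref{thm:main} removes this assumption.
Unless stated otherwise, real numbers are rounded to multiples of $2^{-B}$.
The constants in $n^{O(1)}$ and $n^{O(\log n)}$ are absolute, and in particular do not depend on $B$.

Repeated halving of $(1,n]$ gives a binary tree.
A node $I=(l,r]$ of \emph{level} $d\in[0,D]$ has length $L=2^dB$.
If $d\ge1$, its children are $I_1=(l,m]$ and $I_2=(m,r]$, where $m=(l+r)/2$.
The \emph{grid} of level $d$ is defined by
\[
  w=2^{\lceil d/2\rceil}B,\qquad N=16w,\qquad
  \theta_k=\frac{\pi k}{2N},\qquad p_k=\sin^2\theta_k\quad(0\le k\le N).
\]
Note that $B\le w\le L$ and $BL\le w^2\le2BL$.

The next lemma is an instance of the square-root degree reduction familiar from \citet{NR}.
Its first part uses the midpoint interpolation of \citet{DD}.

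\begin{lemma}
\label{lem:grid}
Let $F(p)=\E_pY$, where $Y$ is a vector-valued function of at most $2L$ of the $\xi_i$, $\|Y\|\le1$, and $L=2^dB$.
\begin{enumerate}
\item[(a)] Let $d<D$, and let $(p^+_k)$ be the grid of level $d+1$. There is a matrix $P$, depending only on $d$ and $B$, such that
$\|F(p^+_k)-\sum_{k'}P(k,k')F(p_{k'})\|\le2^{-B}$ for all $k$.
Its rows have norm at most $4B^2$.
Either $P$ is the identity, or $P(k,k')=0$ whenever $|k-2k'|\ge2B$.
Applying $P$ or $P^{\top}$ to a vector supported on an interval of length $g$ takes $\Ot(g+B)$ operations.
\item[(b)] Let $d=D$. There are positive weights $\gamma_k$ with sum $1$, independent of $Y$, such that
$\|\int_0^1F(p)\,dp-\sum_k\gamma_kF(p_k)\|\le2^{-B}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By duality we may take $Y$ to be a scalar with $|Y|\le1$.
The function $G(\theta)=F(\sin^2\theta)$ is entire, even, and $\pi$-periodic.
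For complex $\theta$ with imaginary part $y$, summing over the outcomes gives
\begin{equation}
\label{eq:strip}
  |G(\theta)|\le\bigl(|\sin\theta|^2+|\cos\theta|^2\bigr)^{2L}=(\cosh2y)^{2L}\le e^{4Ly^2}.
\end{equation}

(a) If the two grids agree, let $P$ be the identity.
Otherwise the finer grid adds the midpoints of the angles $\theta_{k'}$, whose spacing is $\Delta=\pi/(2N)$.
Copy the old values.
At each midpoint, interpolate $G$ from the $2B$ nearest multiples of $\Delta$, using $G(-\theta)=G(\theta)=G(\pi-\theta)$ for those that are negative or exceed $\pi/2$.
Cauchy's estimate with radius $\sqrt{B/(2L)}$ gives $|G^{(2B)}|/(2B)!\le(2e^2L/B)^B$ on the real line.
The Lagrange remainder is therefore at most
\[
  (2e^2L/B)^B\,(B!\,\Delta^B)^2\le(2e^2BL\Delta^2)^B\le(2e^2\pi^2/1024)^B\le2^{-B}.
\]
In units of $\Delta$, each Lagrange weight has numerator at most $2(B!)^2$ and denominator at least $(B-1)!\,B!$ in absolute value.
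So each of the $2B$ weights is at most $2B$ in absolute value.
The weights are the same at every midpoint.
Thus $P$ and $P^\top$ consist of copying, a reflection at each end, and a convolution with $2B$ numbers.
Reflection does not increase $|k-2k'|$.

(b) Write $G(\theta)=\sum_{i=0}^{2L}c_i\cos2i\theta$, where $\cos2i\theta$ is a polynomial of degree $i$ in $p$.
Shifting the contour in the integral for $c_i$ to height $i/(4L)$ and using \eqref{eq:strip} gives $|c_i|\le2e^{-i^2/(4L)}$.
For $i>N$ this is at most $2e^{-64B}$.
The rule of \citet{ClC} on the points $p_k$ is exact in degree at most $N$, and its weights are positive \citep{Imhof}.
Its error on $F$ is thus at most $8Le^{-64B}\le2^{-B}$.
\end{proof}

On each grid, choose multiples $0\le\hp_0\le\cdots\le\hp_N\le1$ of $1/n$ with $|\hp_k-p_k|\le1/n$.
Also choose integers $h_k$ with
\[
  w\sin2\theta_k+B\le h_k\le w\sin2\theta_k+2B,
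\]
so that $h_k\le3w$.
The algorithm bases its comparisons on $\hp_k$ and $h_k$, so they are exact.
Given a node $I=(l,r]$ and an index $k$ of its grid, let $\cG$ be the event that
\[
  \bigl|\xi(J)-\hp_k|J|\bigr|\le h_k-2\qquad\text{for every interval }J\subseteq[l,r].
\]
Put $\tau_I(p)=\max_{l\le s\le r}(a_s+p(r-s))$.
For $I'$ equal to $I$ or one of its children, define the \emph{window}
\[
  W_k(I')=\{y\in\mathbb Z:|y-\tau_{I'}(\hp_k)|\le h_k\}.
\]
A \emph{table} for $I'$ on the grid of $I$ is an array with rows $y$ and columns $k$ that vanishes unless $y\in W_k(I')$.

\begin{lemma}
\label{lem:window}
Let $I'=(l',r']$ be $I$ or one of its children.
\begin{enumerate}
\item[(a)] Under $\Pr_{p_k}$, the event $\cG$ fails with probability at most $2n^2e^{-B}$.
\item[(b)] On $\cG$, we have $T^{l'}_{r'}\in W_k(I')$, and $\bK^{l'}_{r'}(y)=0$ for $y\notin W_k(I')$.
\item[(c)] Applying $P$ or $P^\top$ to every row of a table on the grid of $I$ takes $\Ot(BL)$ operations.
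\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variance of $\xi(J)$ is at most $v=(L/2)\sin^22\theta_k$, and $\sqrt{2vB}+2B/3\le h_k-3$.
Also $|\hp_k-p_k|\,|J|\le1$.
Apply \eqref{eq:bernstein} and a union bound.

(b) On $\cG$ we have $|T^{l'}_{r'}-\tau_{I'}(\hp_k)|\le h_k-2$.
Suppose that coordinate $j$ of $\bK^{l'}_{r'}(y)$ is nonzero.
Then $V^{l'}_j>0$, which gives $T^{l'}_j=a_j$.
Survival of probe $j$ gives $a_s\le a_j+\xi[j,s)$ for $s\in(j,r']$.
Hence $T^{l'}_{r'}=a_j+\xi[j,r')$, which is within $1$ of $y$.

(c) The sequence $\tau_{I'}(\hp_k)$ is nondecreasing and varies by at most $L$.
So there are $O(L)$ nonzero rows, and row $y$ is supported on the interval $\{k:|y-\tau_{I'}(\hp_k)|\le3w\}$.
These intervals have total length $O(wN)=O(BL)$.
Apply Lemma~\ref{lem:grid}(a).
\end{proof}

\subsection{Interaction Between Two Halves}

Fix an internal node $I=(l,r]$ with midpoint $m$.
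Define the \emph{height} of position $y$ at step $s$, and the height of car $s$, by
\[
  \hgt_k(s,y)=y-\tau_{I_1}(\hp_k)-\hp_k(s-m),\qquad \eta_k(s)=\hgt_k(s,a_s).
\]
Thus $\max_{l\le s\le m}\eta_k(s)=0$.
Since $\tau_{I_1}$ is nondecreasing,
\begin{equation}
\label{eq:slope}
  \eta_{k'}(s)-\eta_k(s)\ge(s-m)(\hp_k-\hp_{k'})\ge0\qquad(s>m,\ k'\le k).
\end{equation}

Put $f_{-1}=m$.
For $k=0,\ldots,N$, let $f_k$ be the least $f\in[f_{k-1},r)$ with $\eta_k(f+1)>h_k$, and let $f_k=r$ if there is none.
The sequence $f_k$ is nondecreasing.
For $s\in(m,r]$, the definition shows that
\begin{equation}
\label{eq:passed}
  \eta_{k'}(s)\le h_{k'}\quad\text{if $k'$ is the first index with }f_{k'}\ge s.
\end{equation}
Together with \eqref{eq:slope}, this gives
\begin{equation}
\label{eq:ceiling}
  \eta_k(s)\le3w\qquad\text{for all }s\in[l,f_k].
\end{equation}
We drop the subscript $k$ when it is fixed.
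The next lemma says that the left half is forgotten beyond car $f+1$.

\begin{lemma}
\label{lem:coupling}
If $f<r$, then on $\cG$ we have $T^l_r=T^m_r$, $\bK^l_r=\bK^m_r$, and $\bZ^l_u=\bZ^m_u$ for all $u\in(f+1,r]$.
\end{lemma}

\begin{proof}
Put $t=f+1$, so that $\eta(t)>h$.
On $\cG$, every $s\in[l,m]$ satisfies
\begin{equation}
\label{eq:forgotten}
  a_s+\xi[s,t)\le a_s+\hp(t-s)+h=a_t+\eta(s)-\eta(t)+h<a_t .
\end{equation}
Hence $T^l_j=T^m_j$ for $j\ge t$, and $V^l_j=V^m_j$ for $j>t$.
Also, every probe $j\in(l,m]$ fails step $t$.
It remains to show that $V^l_j>0$ and $V^m_j>0$ are equivalent when $j\in(m,t]$ and $A_{j,t}=1$.
In that case $a_t\le a_j+\xi(j,t)$, where the sum is empty if $j\ge t-1$.
By \eqref{eq:forgotten}, for $s\in[l,m]$,
\[
  a_s+\xi[s,j-1)\le a_s+\xi[s,t)-\xi(j,t)<a_j .
\]
So these indices $s$ do not affect whether $T^l_{j-1}<a_j$.
\end{proof}

For each $k$, cut $(m,f_k]$ from the left into \emph{blocks} of length $w$, the last one possibly shorter.
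A block is \emph{active} if it contains a car $s$ with $\eta_k(s)\ge-2h_k$.
A \emph{segment} is either an active block or a maximal run of inactive blocks.
Let $R_k$ be the number of segments.
A single $R_k$ may be large, but their average is logarithmic.

\begin{lemma}
\label{lem:count}
We have $\sum_{k=0}^NR_k=O(w\log n)$.
The windows, the indices $f_k$, and the segments can be found for all $k$ with $\Ot(BL)$ operations.
\end{lemma}

\begin{proof}
For each $k$, there is at most one more inactive run than there are active blocks, so it suffices to count active blocks.
First blocks and short last blocks contribute at most $2(N+1)$.
Any other block is $J=(m+iw,m+(i+1)w]$ for some $1\le i\le L/w$.
Let $k_0$ be the first index with $J\subseteq(m,f_{k_0}]$.
Suppose that $J$ is active at $k>k_0$, so that $\eta_k(s)\ge-2h_k$ for some $s\in J$.
By \eqref{eq:passed}, $\eta_{k'}(s)\le h_{k'}$ for some $k'\le k_0$.
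Then \eqref{eq:slope} and $iw\le n$ give
\[
  iw(p_k-p_{k'})\le h_{k'}+2h_k+2\le2w(\sin2\theta_k+\sin2\theta_{k'})+7B .
\]
Put $\sigma=\sin(\theta_k-\theta_{k'})$ and $\rho=\sin(\theta_k+\theta_{k'})$.
Then $0<\sigma\le\rho$, $p_k-p_{k'}=\sigma\rho$, and $\sin2\theta_k+\sin2\theta_{k'}\le2\rho$.
Divide by $w\rho$ and use $B/w\le w/L\le1/i$ to obtain
\[
  i\sigma\le4+\frac{7B}{w\sigma}\le4+\frac7{i\sigma}.
\]
Thus $i\sigma\le6$.
Since $\sigma\ge(k-k')/N$, we get $k-k_0\le6N/i$.
So $J$ is active for at most $6N/i+1$ indices $k$.
Summing over $i\le L/w\le w$ proves the bound.

To find these objects, build the upper envelope of the lines $p\mapsto a_s-ps$ for each of $[l,m]$, $[m,r]$, and the full blocks.
Evaluating all envelopes at all $\hp_k$ takes $O(NL/w)=O(L)$ binary searches.
One scan with $O(L+N)$ comparisons finds all the $f_k$.
Inspecting the short blocks directly costs $O(wN)=O(BL)$.
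\end{proof}

Next we show that each segment can be crossed with $\Ot(w)$ operations, however long it is.

\begin{lemma}
\label{lem:cross}
Fix $k$, and let $p=p_k$.
On $\cG$, we have $V^l_j=0$ for every $j\in(m,f]$ outside the set $Q=\{j\in(m,f]:\eta(j)\ge-h\}$.
Each of the following tasks takes $\Ot(w(R_k+1))$ operations.
\begin{enumerate}
\item[(a)] Given a signed measure on $W_k(I_1)$ within distance $\varepsilon$ of the law of $T^l_m$, compute the following to error $n^{O(1)}(\varepsilon+2^{-B})$: the law of $T^l_f$; the numbers $\E_pV^l_j$ and $\Pr_p(V^l_j>0)$ for $j\in Q$; and $\E_pV^l_{f+1}$ if $f<r$.
\item[(b)] Let $|\omega|,|H_f|\le X$ with $X\ge1$, and suppose that a value of $H_f$ or a sum of $\omega$ over an interval is available in $\Ot(1)$ operations. Compute $H_m(y)$ for $y\in W_k(I_1)$ and $H_j(a_j)$ for $j\in Q$, to error $n^{O(1)}X2^{-B}$.
\end{enumerate}
\end{lemma}

\begin{proof}
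The \emph{band} at step $s$ is the set of integers $y$ with $|\hgt(s,y)|\le6w$.
We cross the segments forward for (a) and backward for (b).
At their endpoints, we set the current measure or function to zero outside the band.

On an active block $(s,t]$, apply Lemma~\ref{lem:sweep} with $M=12w$ and with $y_0$ the lowest point of the band at $s$.
This is allowed, since \eqref{eq:ceiling} gives $a_t-y_0\le10w$.
Every $j\in Q$ lies in an active block and satisfies $a_j\ge y_0$ there.

On an inactive run $(s,t]$, ignore the preferences.
Let $\mu$ be the binomial law with parameters $t-s$ and $p$, restricted to $|x-\hp(t-s)|\le h$.
Going forward, convolve with $\mu$.
Going backward, replace the current function $H$ by
\[
  y\mapsto p\sum_{s<u\le t}\omega(u)+\sum_x\mu(x)H(y+x).
\]
Each of the $O(w)$ entries of $\mu$ is found to error $2^{-B}$ with $O(\log n)$ floating-point operations of precision $O(B)$, using a precomputed list of factorials.
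So every segment costs $\Ot(w)$.
It remains to bound the errors.

(a) On $\cG$, for $j\in[m,f]$, the bound \eqref{eq:ceiling} and the equality $\max_{l\le s\le m}\eta(s)=0$ give
\[
  -h+2\le\hgt(j,T^l_j)=\max_{l\le s\le j}\bigl(\eta(s)+\xi[s,j)-\hp(j-s)\bigr)\le6w .
\]
So the chain stays in the band.
If $j\in(m,f]\setminus Q$, then $\hgt(j,T^l_{j-1})\ge-h+1>\eta(j)$.
Hence $T^l_{j-1}>a_j$, which gives $V^l_j=0$ and $T^l_j=T^l_{j-1}+\xi_{j-1}$.

Started from the true law of $T^l_m$ and run without rounding, the procedure describes a modified chain.
This chain ignores preferences on inactive runs.
It is removed if it is outside the band at an endpoint, or if its increment on an inactive run is outside the range of $\mu$.
We have just seen that it agrees with $T^l$ on $\cG$.
The procedure is linear and does not increase the norm of a measure, and the other outputs are integrals of functions bounded by $O(n)$.
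The error bound now follows from Lemma~\ref{lem:window}(a) and the rounding bound of Lemma~\ref{lem:sweep}.
The number $\E_pV^l_{f+1}$ is read off from the law of $T^l_f$.

(b) Without rounding, the procedure gives the expected earnings of a modified probe.
This probe passes all steps of inactive runs, and is removed at the end of a segment under the same two conditions.
Each probe in question is released at a height between $-h$ and $3w$.
On $\cG$, its height therefore stays between $-2h+2$ and $6w$.
So it is never removed, and it does pass every step $s$ with $\eta(s)<-2h$.
Thus the true and modified earnings agree on $\cG$.
Both are at most $(n+1)X$ in absolute value, and we conclude as in (a).
\end{proof}

\subsection{The Algorithm}

The algorithm makes one pass up the tree and one pass down.
The upward pass computes the laws of the chains.

\begin{lemma}
\label{lem:up}
With $\Ot(Bn)$ operations we can compute, for every node $I=(l,r]$, a table whose column $k$ is within distance $n^{O(\log n)}2^{-B}$ of the law of $T^l_r$ under $\Pr_{p_k}$.
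This holds both on the grid of $I$ and on the grid of its parent, if it has one.
\end{lemma}

\begin{proof}
At a leaf, use Lemma~\ref{lem:sweep}(a) with $y_0=a_l$ and $M=B+a_r-a_l$ at each of the $O(B)$ grid points.
The values of $M$ sum to $O(n)$ over the leaves, so this costs $\Ot(Bn)$.
To move a table to the grid of the parent, apply $P$ to its rows.
At an internal node, copy column $k$ from the right child if $f_k<r$, as Lemma~\ref{lem:coupling} permits.
If $f_k=r$, obtain it from the left child by Lemma~\ref{lem:cross}(a).
After each of these steps, discard the entries outside the windows.

By Lemmas~\ref{lem:window}(c) and~\ref{lem:count}, an internal node costs $\Ot(BL+w^2)=\Ot(BL)$.
So each of the $O(\log n)$ levels costs $\Ot(Bn)$.
Let $\varepsilon_d$ be the largest column error for a node of level $d$.
Lemmas~\ref{lem:grid}(a), \ref{lem:window}, \ref{lem:coupling}, and~\ref{lem:cross}(a) give $\varepsilon_0\le n^{O(1)}2^{-B}$ and $\varepsilon_d\le n^{O(1)}(\varepsilon_{d-1}+2^{-B})$.
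The bound follows.
\end{proof}

The downward pass evaluates linear combinations of expectations.
Let $\gamma^D=\gamma$ be the weights of Lemma~\ref{lem:grid}(b), and let $\gamma^{d-1}=P^\top\gamma^d$, each vector being rounded when it is computed.
Call a vector on the grid of level $d$ \emph{regular} if, for some integer $\kappa$, it agrees with $\gamma^d$ at all $k<\kappa$ and vanishes at all $k>\kappa+8B$.
We store it as $\kappa$ and at most $8B+1$ explicit entries.

Setting a final stretch of entries to zero preserves regularity.
So does applying $P^\top$, up to rounding.
Indeed, if $P$ is not the identity, the result agrees with $\gamma^{d-1}$ for $k'\le\kappa/2-B$ and vanishes for $k'\ge\kappa/2+5B$, so we may take $\kappa'=\lfloor\kappa/2\rfloor-B$.
The new explicit entries depend on $O(B)$ consecutive old entries, and so take $\Ot(B)$ operations to compute.

\begin{definition}[Request]
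A \emph{request} at $I=(l,r]$ consists of a regular vector $\omega(u,\cdot)$ for each $u\in I$ and a table $\beta$ for $I$, all on the grid of $I$.
Its \emph{value} is
\[
  \Phi_I=\sum_{k=0}^N\Bigl(\sum_{u\in I}\omega(u,k)\,\E_{p_k}\bZ^l_u+\sum_y\beta(y,k)\,\E_{p_k}\bK^l_r(y)\Bigr).
\]
\end{definition}

\begin{lemma}
\label{lem:down}
Suppose that the tables of Lemma~\ref{lem:up} are known, and consider a request at an internal node $I$ whose entries are at most $X\ge1$ in absolute value.
With $\Ot(BL)$ operations we can compute a vector $\mathbf x_I$ supported on $I_2$, and requests at $I_1$ and $I_2$ with entries at most $n^{O(1)}X$ in absolute value, such that
\[
  \|\Phi_I-\Phi_{I_1}-\Phi_{I_2}-\mathbf x_I\|\le n^{O(\log n)}X2^{-B}.
\]
\end{lemma}

\begin{proof}
For each $k$, write $p=p_k$ and $f=f_k$, and divide the terms of $\Phi_I$ with index $k$ into three groups.
\begin{enumerate}
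\item The terms with $u\in I_1$ go to $I_1$ unchanged.
\item If $f<r$, the terms with $u>f+1$ and the terms involving $\beta$ go to $I_2$, with the superscript $l$ replaced by $m$.
By Lemma~\ref{lem:coupling}, this changes nothing on $\cG$.
Here $W_k(I)=W_k(I_2)$, because $\eta(f+1)>0$.
\item What remains are the terms with $u\in(m,f]$, together with the terms involving $\beta$ if $f=r$, or the term $u=f+1$ if $f<r$.
\end{enumerate}

Consider the third group.
If $f=r$, put $H_f=\beta(\cdot,k)$.
If $f<r$, the definitions give
\[
  \E_p\bZ^l_{f+1}=(\E_pV^l_{f+1})\,\be_{f+1}+p\sum_{y\ge a_{f+1}}\E_p\bK^l_f(y).
\]
In this case, add $\omega(f+1,k)(\E_pV^l_{f+1})\be_{f+1}$ to $\mathbf x_I$ and put $H_f(y)=p\,\omega(f+1,k)\one[y\ge a_{f+1}]$.
Either way, we are left with the left side of Lemma~\ref{lem:identity}, and we replace it by the right side.
The terms $H_m(y)\E_p\bK^l_m(y)$ with $y\in W_k(I_1)$ go to $I_1$.
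The multiples of $\be_j$ with $j\in Q$ are added to $\mathbf x_I$.
We drop the other terms, since their random variables vanish on $\cG$ by Lemmas~\ref{lem:window}(b) and~\ref{lem:cross}.
Lemma~\ref{lem:cross}, applied to the table of $I_1$, supplies all the numbers needed.

The terms sent to the children are still on the grid of $I$.
Apply $P^\top$ to each row of coefficients, and discard the table entries outside the children's own windows.
A child's random vectors depend on at most $L/2+1\le L$ variables.
So Lemma~\ref{lem:grid}(a) justifies the first step, and Lemma~\ref{lem:window} justifies the second.
For $u\in I_2$, the indices $k$ with $u>f_k+1$ form an initial stretch, since $f_k$ is nondecreasing.
Hence the new vectors $\omega(u,\cdot)$ are regular.

Expected earnings are at most $(n+1)X$ in absolute value, and $P$ has $n^{O(1)}$ entries, each of size $n^{O(1)}$.
This bounds the new entries.
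There are $n^{O(1)}$ terms, and by the lemmas just cited each incurs an error of at most $n^{O(\log n)}X2^{-B}$.

Finally, Lemma~\ref{lem:cross}(b) needs interval sums of $\omega(\cdot,k)$.
Write $\omega(u,k)=\gamma^d_k\one[k<\kappa_u]+\omega'(u,k)$, where $\omega'$ holds the explicit entries.
Process the indices $k$ in increasing order, and keep the arrays $\one[k<\kappa_u]$ and $\omega'(u,k)$, indexed by $u$, in binary trees of partial sums.
Each $u$ causes $O(B)$ updates in total, and an update or query costs $O(\log n)$.
The calls to Lemma~\ref{lem:cross} cost $\Ot(w^2)=\Ot(BL)$ by Lemma~\ref{lem:count}.
Changing grids costs $\Ot(BL)$ for the tables and $\Ot(B)$ for each of the $L$ regular vectors.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
There is a deterministic algorithm that, given $\alpha\in\PF_n$ and an integer $b\ge1$, computes numbers $\tilde\phi_1,\ldots,\tilde\phi_n$ with $|\tilde\phi_i-\phi_i|\le2^{-b}$ for all $i$, using $\Ot(nb^2)$ bit operations.
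\end{theorem}

\begin{proof}
Let $B=b+C\lceil\log_2n\rceil^2$ for a large absolute constant $C$.
If $B\ge n$, use Theorem~\ref{thm:exact} and round, at a cost of $\Ot(n^3+nb)=\Ot(nB^2)$.
Otherwise, append fewer than $n$ cars with preferences $n+1,n+2,\ldots$, so that the number of cars becomes $2^DB+1$ for some $D$.
The result is a parking function.
The new cars never meet another car, so the old cost-shares do not change.
From now on, $n$ denotes the new number of cars.

Compute the tables of Lemma~\ref{lem:up}.
At the root, take the request with $\omega(u,\cdot)=\gamma^D$ for all $u$ and $\beta=0$.
By Lemmas~\ref{lem:difference} and~\ref{lem:grid}(b), its value is within $n^{O(1)}2^{-B}$ of $\bd$.
Apply Lemma~\ref{lem:down} at every internal node, from the root down.
There are $O(\log n)$ levels, so this costs $\Ot(Bn)$ operations, and all requests have entries of size $n^{O(\log n)}$.

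At a leaf, evaluate the request one grid point at a time.
Use Lemma~\ref{lem:identity} with $m=l$, $f=r$, and $H_r=\beta(\cdot,k)$, noting that $\bK^l_l=0$.
Then apply Lemma~\ref{lem:sweep} with $y_0=a_l$ and $M=B+a_r-a_l$.
As before, the leaves cost $\Ot(Bn)$ in total.
The sum of their values and of all the vectors $\mathbf x_I$ is within $n^{O(\log n)}2^{-B}$ of $\bd$.
The constant in this exponent does not depend on $C$.
So for large $C$ we recover every $\phi_i$ to error $2^{-b}$.

All fixed-point numbers have size $n^{O(\log n)}$, and hence $O(B)$ bits.
The two passes therefore take $\Ot(nB^2)$ bit operations.
The precomputation fits within the same bound.
The grids are nested and have $O(\sqrt{Bn})=O(n)$ angles, whose sines and cosines cost $\Ot(B^2)$ bit operations each by Taylor series.
Each Clenshaw--Curtis weight is an explicit sum of $O(\sqrt{Bn})$ rational multiples of such cosines.
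The interpolation weights cost $\Ot(B^3)$ bit operations, and the floating-point factorials cost $\Ot(nB)$.
Since $\Ot(nB^2)=\Ot(nb^2)$, the theorem follows.
\end{proof}

\begin{corollary}
\label{cor:relative}
Given $\alpha\in\PF_n$ and $0<\varepsilon<1$, we can deterministically compute numbers with $|\tilde\phi_i-\phi_i|\le\varepsilon\phi_i$ for all $i$, using $\Ot(n\log^2(n/\varepsilon))$ bit operations.
\end{corollary}

\begin{proof}
Car $i$ arrives last with probability $1/n$.
If it is displaced in that case, then $\phi_i\ge1/n$.
If it is not, then $\phi_i=0$ by supermodularity.
Apply Theorem~\ref{thm:main} with $b=\lceil\log_2(3n/\varepsilon)\rceil$, and replace every output below $1/(2n)$ by zero.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

At inverse-polynomial accuracy, computing the Shapley value of a parking game costs about as much as reading the preferences.
The example from the introduction shows that exact fractions cannot be produced this quickly.

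\begin{lemma}
\label{lem:size}
For $\alpha=(1,1,2,\ldots,n-1)$, we have $\phi_j=\sum_{i=j}^n1/i$ for $2\le j\le n$.
Writing these numbers as fractions of binary integers takes $\Omega(n^2)$ bits.
\end{lemma}

\begin{proof}
Let $j\ge3$.
Then $V^1_j=1-\xi_1\cdots\xi_{j-2}$, and probe $j$ fails step $j+1$ if $j<n$.
Lemma~\ref{lem:difference} gives $\psi_j-\psi_{j-1}=1-1/(j-1)$, that is, $\phi_{j-1}=\phi_j+1/(j-1)$.
Car $n$ is displaced only when it arrives last, and then by one spot, so $\phi_n=1/n$.
This proves the formula.
If $2\le j\le n/2$, each prime in $(n/2,n]$ divides exactly one integer in $[j,n]$, so it divides the reduced denominator of $\phi_j$.
By the prime number theorem, the product of these primes is $2^{\Omega(n)}$.
\end{proof}

The bit complexity of listing the exact fractions thus lies between $\Omega(n^2)$ and $\Ot(n^3)$, and we leave this gap open.
A bound of $\Ot(nb)$ in Theorem~\ref{thm:main} would close it up to logarithms, since every $n!\,\phi_i$ is an integer.
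We also do not know whether a subquadratic number of arithmetic operations suffices for the exact values.
Finally, our difference formula uses the linear order of the spots.
It would be interesting to find comparable algorithms for parking on a cycle, as in hashing with linear probing, or on a rooted tree.

\begin{thebibliography}{99}

\bibitem[Ahmad et~al.(2021)]{Ahmad}
Z.~Ahmad, R.~Chowdhury, R.~Das, P.~Ganapathi, A.~Gregory, and Y.~Zhu.
Fast stencil computations using fast Fourier transforms.
arXiv:2105.06676, 2021.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[Brandt(1991)]{Brandt}
A.~Brandt.
Multilevel computations of integral transforms and particle interactions with oscillatory kernels.
\emph{Comput. Phys. Commun.}, 65:24--38, 1991.

\bibitem[Cabello and Chan(2018)]{CC}
S.~Cabello and T.~M. Chan.
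Computing Shapley values in the plane.
arXiv:1804.03894, 2018.

\bibitem[Clenshaw and Curtis(1960)]{ClC}
C.~W. Clenshaw and A.~R. Curtis.
A method for numerical integration on an automatic computer.
\emph{Numer. Math.}, 2:197--205, 1960.

\bibitem[Deng and Papadimitriou(1994)]{DP}
X.~Deng and C.~H. Papadimitriou.
On the complexity of cooperative solution concepts.
\emph{Math. Oper. Res.}, 19(2):257--266, 1994.

\bibitem[Deslauriers and Dubuc(1989)]{DD}
G.~Deslauriers and S.~Dubuc.
Symmetric iterative interpolation processes.
\emph{Constr. Approx.}, 5:49--68, 1989.

\bibitem[Elder et~al.(2024)]{EHKM}
J.~Elder, P.~E. Harris, J.~Kretschmann, and J.~C. Mart\'inez Mori.
Cost-sharing in parking games.
\emph{Discrete Math. Theor. Comput. Sci.}, 26(3), Paper 5, 2024. arXiv:2309.12265.

\bibitem[von~zur Gathen and Gerhard(2013)]{GG}
J.~von~zur Gathen and J.~Gerhard.
\emph{Modern Computer Algebra}.
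Cambridge University Press, third edition, 2013.

\bibitem[Gregory(2026)]{Gregory}
A.~Gregory.
Fast stencil computations on a single arbitrarily moving interval.
arXiv:2609.14879, 2026.

\bibitem[Imhof(1963)]{Imhof}
J.~P. Imhof.
On the method for numerical integration of Clenshaw and Curtis.
\emph{Numer. Math.}, 5:138--141, 1963.

\bibitem[Konheim and Weiss(1966)]{KW}
A.~G. Konheim and B.~Weiss.
An occupancy discipline and applications.
\emph{SIAM J. Appl. Math.}, 14(6):1266--1274, 1966.

\bibitem[Liben-Nowell et~al.(2012)]{LSWW}
D.~Liben-Nowell, A.~Sharp, T.~Wexler, and K.~Woods.
Computing Shapley value in supermodular coalitional games.
In \emph{Computing and Combinatorics (COCOON)}, 2012.

\bibitem[Lindley(1952)]{Lindley}
D.~V. Lindley.
The theory of queues with a single server.
\emph{Proc. Cambridge Philos. Soc.}, 48:277--289, 1952.

\bibitem[Littlechild and Owen(1973)]{LO}
S.~C. Littlechild and G.~Owen.
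A simple expression for the Shapley value in a special case.
\emph{Management Sci.}, 20(3):370--372, 1973.

\bibitem[Michielssen and Boag(1996)]{MB}
E.~Michielssen and A.~Boag.
A multilevel matrix decomposition algorithm for analyzing scattering from large structures.
\emph{IEEE Trans. Antennas Propag.}, 44(8):1086--1093, 1996.

\bibitem[Mohammadi et~al.(2026)]{Moh}
M.~Mohammadi, G.~Reznikov, P.~Sinitcyn, K.~Muandet, and S.~L. Chau.
QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time.
arXiv:2605.05870, 2026.

\bibitem[Newman and Rivlin(1976)]{NR}
D.~J. Newman and T.~J. Rivlin.
Approximation of monomials by lower degree polynomials.
\emph{Aequationes Math.}, 14:451--455, 1976.

\bibitem[Owen(1972)]{Owen}
G.~Owen.
Multilinear extensions of games.
\emph{Management Sci.}, 18(5):P64--P79, 1972.

\bibitem[Shapley(1953)]{Shapley}
L.~S. Shapley.
A value for $n$-person games.
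In \emph{Contributions to the Theory of Games, Volume II}. Princeton University Press, 1953.

\bibitem[Wettenstein et~al.(2026)]{WMY}
R.~Wettenstein, R.~Mitchell, and P.~Yu.
Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions.
arXiv:2605.04497, 2026.

\bibitem[Yan(2015)]{Yan}
C.~H. Yan.
Parking functions.
In M.~B\'ona, editor, \emph{Handbook of Enumerative Combinatorics}, pages 835--894. CRC Press, 2015.

\end{thebibliography}

\end{document}
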